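\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{\bf Kalman Filtering over Gilbert-Elliott Channels:\\ The Exact Channel Order and a Global Critical Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when one Gilbert-Elliott channel, with failure and recovery rates $p,q\in(0,1)$, is better than another for Kalman filtering. We consider all linear Gaussian plants that have nonsingular measurement noise and are controllable from the process noise. The first channel gives an expected error no larger than the second for every such plant if and only if its one-step and two-step failure rates are no larger and its one-step and two-step recovery rates are no smaller. The same four inequalities characterize stochastic domination between two-state Markov chains, including negatively correlated chains, for which the step-by-step coupling breaks down. Their sufficiency follows from a comparison theorem in which the better channel is an arbitrary random process. We deduce that every plant has a critical curve in the whole parameter square: the filter is mean-square stable if and only if $p-q<\varphi(p+q)$, where $\varphi$ is locally Lipschitz. The monotone critical curve asserted in earlier work does not exist in general. A critical failure rate exists for all plants exactly when $q\le 1/2$, a higher recovery rate can destabilize the filter, and the stability region can have arbitrarily many components. Finally, we show that the four inequalities are, up to approximation, the only restriction on the set of channels over which a prescribed accuracy is met.
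\end{abstract}

\section{Introduction}

\subsection{Background and Related Works}

Much of the theory of estimation over lossy networks rests on the principle that a better channel gives a better estimate. This principle is what produces critical values, and it allows a design to be certified on a single worst-case channel model. For independent packet drops it is elementary, and Sinopoli et al.~\cite{sinopoli} showed that the Kalman filter has a critical arrival probability. For channels with memory, one first has to decide what ``better'' means.

The standard model with memory is the Gilbert-Elliott channel~\cite{gilbert,elliott}, here a two-state Markov chain of arrivals and losses with failure rate $p$ and recovery rate $q$. Kalman filtering over this channel was studied by Huang and Dey~\cite{huang}. Exact stability conditions were obtained for second-order and certain higher-order plants by You et al.~\cite{you}, and for non-degenerate plants by Mo and Sinopoli~\cite{mo}. Park and Sahai~\cite{park} identified the role of eigenvalue cycles under independent drops. Rohr et al.~\cite{rohr} and Marelli et al.~\cite{marelli} gave conditions for general Markov channels that are necessary and sufficient apart from a boundary case. These results test the stability of a given plant over a given channel. They do not compare the errors produced by two channels.

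That comparison was taken up by Wu, Shi, Anderson and Johansson~\cite{wu}. Their Proposition~2 and Theorem~4 state that each recovery rate has a critical failure rate $p_c(q)$, and that $p_c$ is non-decreasing. The proof couples two channels so that one delivers every packet that the other does. When $p+q>1$, consecutive arrivals are negatively correlated and one transition probability of the coupled chain becomes negative. Appendix~E of~\cite{wu} retains this negative probability. However, a pointwise inequality cannot be integrated against a signed measure. The argument therefore leaves two questions open in half of the parameter square. When does a genuine monotone coupling exist? Is there a critical curve at all?

The first question concerns stochastic domination, and it is also a basic question about Markov chains. The classical sufficient condition builds the coupling one step at a time~\cite{kko}. For positively correlated two-state chains this gives the complete answer, namely that the one-step rates must be ordered. Liggett and Steif~\cite{ls} and Warfheimer~\cite{warfheimer} use this criterion for ferromagnetic Ising models on trees. Domination of independent processes is characterized for downward FKG measures in~\cite{ls} and for a class of hidden Markov chains in~\cite{broman}. Closest to our problem is the work of Ellis~\cite{ellis76,ellis78,ellis80} on Ornstein's $\bar d$-distance between two-state chains. He computed what Markov couplings can achieve and showed that other couplings sometimes do better. Bertoin's regenerative embeddings~\cite{bertoin} are another source of monotone couplings. We are not aware of an earlier necessary and sufficient condition that covers negatively correlated chains.

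\subsection{Contributions and Paper Organization}

We answer both questions for all $p,q\in(0,1)$. The plants are linear and Gaussian, have nonsingular measurement noise, and are controllable from the process noise.
\begin{itemize}
\item We prove a two-step comparison theorem. An arbitrary arrival process dominates a Gilbert-Elliott channel as soon as, after every history, each of the next two packets is at least as likely to arrive (Theorem~\ref{thm:two-step}). No Markov property, stationarity or positive dependence is required of the process.

\item We show that four explicit inequalities are necessary and sufficient for a monotone coupling of two Gilbert-Elliott channels. They are also necessary and sufficient for one channel to outperform the other on every plant (Theorem~\ref{thm:order}). If only stability is compared, the order is given instead by the multi-step recovery rates (Theorem~\ref{thm:stab-order}).

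\item We prove that a critical curve exists in the whole square, as a locally Lipschitz graph over $p+q$ (Theorem~\ref{thm:curve}). This holds for every criterion under which an additional packet does no harm. Conversely, Kalman plants realize, up to approximation, every accuracy region that the four inequalities allow (Theorem~\ref{thm:converse}).

\item We show that Proposition~2 and Theorem~4 of~\cite{wu} are false in general. A critical failure rate exists for all plants exactly when $q\le1/2$, monotonicity in $q$ can fail at every $p$, and the stability region can have arbitrarily many components (Theorem~\ref{thm:rates}). Example~II of~\cite{wu} is itself a counterexample to the monotone curve.
\end{itemize}

Section~\ref{sec:setup} sets up the model. Section~\ref{sec:order} compares channels, and Section~\ref{sec:mss} treats stability and the critical curve. Section~\ref{sec:examples} works out two examples and Section~\ref{sec:conclusions} concludes. The proofs are collected in the appendices.

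\textit{Notations}: $\mathbb N=\{1,2,\ldots\}$. For a matrix $X$, we write $X'$ for the transpose, $X^\dagger$ for the pseudoinverse, $\|X\|$ for the spectral norm and $|\lambda_X|$ for the spectral radius. For real $x$, $x^\pm=\max\{\pm x,0\}$. Binary sequences are ordered coordinatewise. A function of such a sequence is \emph{increasing} if it is non-decreasing in this order, and an event is increasing if its indicator is. An event is \emph{local} if it depends on finitely many coordinates.

\section{Kalman Filtering with Markovian Packet Drops}\label{sec:setup}

A \emph{plant} is a system
\begin{equation}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k\in\mathbb N,
\end{equation}
with $x_k\in\mathbb R^n$. The vectors $x_1$, $w_k$ and $v_k$ are independent, Gaussian and of zero mean, with covariances $P_1$, $Q$ and $R$. We assume throughout that
\begin{enumerate}[label=(A1)]
\item \textit{$R>0$ and $(A,Q^{1/2})$ is controllable.}
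\end{enumerate}
This class contains the plants satisfying the standing assumptions of~\cite{wu}. We also allow stable modes, since they affect the size of the error.

Let $\gamma_k=1$ if $y_k$ reaches the estimator and $\gamma_k=0$ otherwise. The arrival process is independent of $x_1$ and of the noises, and the estimator observes it. The covariance $P_k$ of $x_k$ given the data up to time $k-1$ obeys~\cite{sinopoli}
\begin{equation}\label{eq:riccati}
P_{k+1}=AP_kA'+Q-\gamma_kAP_kC'(CP_kC'+R)^{-1}CP_kA'.
\end{equation}

For the Gilbert-Elliott channel $z=(p,q)$, the process $\{\gamma_k\}$ is a Markov chain on $\{0,1\}$ with $\gamma_1=1$ and transition matrix
\[
\mathbf P=\begin{bmatrix}1-q&q\\ p&1-p\end{bmatrix}.
\]
We assume that
\begin{enumerate}[label=(A2)]
\item \textit{$p,q\in(0,1)$.}
\end{enumerate}
The stationary distribution is $\pi_0=p/(p+q)$, $\pi_1=q/(p+q)$. We write $\Prob^\infty$ and $\E^\infty$ for the stationary chain, and indicate the channel by a subscript when needed. The second eigenvalue of $\mathbf P$ is $\mu\triangleq1-p-q$. The \emph{$j$-step failure and recovery rates} are
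\begin{equation}\label{eq:jstep}
p^{[j]}\triangleq\mathbf P^j(1,0)=p\sum_{i=0}^{j-1}\mu^i,\qquad
q^{[j]}\triangleq\mathbf P^j(0,1)=q\sum_{i=0}^{j-1}\mu^i .
\end{equation}

\begin{definition}
The asymptotic error of a plant over the channel $z$ is $J(z)\triangleq\limsup_{k\to\infty}\E_z\|P_k\|$. The filter is mean-square stable if $\sup_k\E_z\|P_k\|<\infty$, or equivalently if $J(z)<\infty$.
\end{definition}

\section{Comparison of Channels}\label{sec:order}

\subsection{A Two-Step Comparison Theorem}

We first compare a Gilbert-Elliott channel with an arbitrary arrival process. The filtration in the following theorem may contain hidden channel states.

\begin{theorem}\label{thm:two-step}
Let $\{\tilde\gamma_k\}_{k\in\mathbb N}$ be a $\{0,1\}$-valued process adapted to a filtration $\{\G_k\}$, and let $\mathbf P$ satisfy (A2). The following statements are equivalent.
\begin{enumerate}
\item[(i).] For every $k$, almost surely,
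\begin{equation}\label{eq:forecast}
\Prob(\tilde\gamma_{k+j}=1\mid\G_k)\ \ge\ \mathbf P^j(\tilde\gamma_k,1),\qquad j=1,2.
\end{equation}
\item[(ii).] For every $k$, every $N$ and every increasing $f:\{0,1\}^N\to\mathbb R$, almost surely,
\[
\E\big[f(\tilde\gamma_k,\ldots,\tilde\gamma_{k+N-1})\mid\G_k\big]\ \ge\ F(\tilde\gamma_k),
\]
where $F(x)$ is the expectation of $f$ for the chain with matrix $\mathbf P$ started at $x$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix B. It writes the difference in (ii) as a sum over time of the excess arrival probability multiplied by the influence of that arrival on $f$. When $p+q>1$ an influence can be negative, since an arrival makes the next loss more likely. We show that a negative influence forces a positive influence at the next step, whichever symbol occurs. The two-step inequality in \eqref{eq:forecast} is exactly what is needed for the second term to pay for the first.

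Since $\|P_k\|$ can only decrease when a loss is replaced by an arrival (Lemma~\ref{lem:monotone} in Appendix A), we obtain the following worst-case property.

\begin{corollary}\label{cor:worst}
Among all arrival processes that start at $1$, are independent of the plant and satisfy \eqref{eq:forecast}, the Gilbert-Elliott channel with matrix $\mathbf P$ maximizes $\E\|P_k\|$, for every plant and every $k$.
\end{corollary}

\subsection{The Order of Gilbert-Elliott Channels}

\begin{definition}\label{def:order}
For $z_1=(p_1,q_1)$ and $z_2=(p_2,q_2)$, we write $z_1\succeq z_2$ if $p_1^{[j]}\le p_2^{[j]}$ and $q_1^{[j]}\ge q_2^{[j]}$ for $j=1,2$. Explicitly,
\begin{equation}\label{eq:four}
\begin{aligned}
p_1&\le p_2,&\qquad p_1(2-p_1-q_1)&\le p_2(2-p_2-q_2),\\
q_1&\ge q_2,&\qquad q_1(2-p_1-q_1)&\ge q_2(2-p_2-q_2).
\end{aligned}
\end{equation}
\end{definition}

The main result of the paper is as follows.

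\begin{theorem}\label{thm:order}
For $z_1,z_2\in(0,1)^2$, the following statements are equivalent.
\begin{enumerate}
\item[(i).] $z_1\succeq z_2$.
\item[(ii).] The two channels can be realized on one probability space so that $\gamma^{(1)}_k\ge\gamma^{(2)}_k$ for all $k$, almost surely.
\item[(iii).] $\E_{z_1}\|P_k\|\le\E_{z_2}\|P_k\|$ for every plant and every $k$.
\item[(iv).] $J(z_1)\le J(z_2)$ for every plant.
\item[(v).] $\Prob^\infty_{z_1}(B)\ge\Prob^\infty_{z_2}(B)$ for every increasing local event $B$.
\end{enumerate}
\end{theorem}

To pass from filters back to events we use the next proposition, which is proved in Appendix C. It says that a Kalman filter can reproduce any monotone Boolean function of the recent arrivals.

\begin{proposition}\label{prop:realize}
Let $B\subset\{0,1\}^N$ be increasing, and neither empty nor the whole space. For every $\epsilon>0$ there is a plant with nilpotent $A$ such that, for every arrival sequence and every $k\ge N+1$,
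\[
\Big|\,\|P_k\|-1_{\{(\gamma_{k-N},\ldots,\gamma_{k-1})\notin B\}}\Big|\le\epsilon .
\]
In particular, $|J(z)-(1-\Prob^\infty_z(B))|\le\epsilon$ for all $z\in(0,1)^2$.
\end{proposition}

\noindent{\it Proof of Theorem~\ref{thm:order}.}
Assume (i). Apply Theorem~\ref{thm:two-step} with $\tilde\gamma$ the channel $z_1$ in its natural filtration and $\mathbf P$ the matrix of $z_2$. Condition \eqref{eq:forecast} holds by \eqref{eq:four}. Both chains start at $1$, so Strassen's theorem (Lemma~\ref{lem:strassen}) gives (ii). Lemma~\ref{lem:monotone} shows that (ii) implies (iii), and (iii) implies (iv). Letting $\epsilon\to0$ in Proposition~\ref{prop:realize} shows that (iv) implies (v). Finally,
\begin{align*}
\Prob^\infty(\gamma_1=\gamma_{1+j}=\cdots=\gamma_{1+Nj}=1)&=\pi_1(1-p^{[j]})^N,\\
\Prob^\infty(\gamma_1=\gamma_{1+j}=\cdots=\gamma_{1+Nj}=0)&=\pi_0(1-q^{[j]})^N .
\end{align*}
The first event and the complement of the second are increasing. Taking $N$th roots and letting $N\to\infty$ shows that (v) implies (i). \hfill$\square$

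\medskip
To read \eqref{eq:four}, put $\alpha=p_2-p_1$, $\beta=q_1-q_2$ and $\mu_i=1-p_i-q_i$. For both $(i,l)=(1,2)$ and $(i,l)=(2,1)$, direct expansion gives
\begin{equation}\label{eq:expand}
\begin{aligned}
p_2^{[2]}-p_1^{[2]}&=\mu_i\alpha+(1-p_l)\alpha+p_l\beta,\\
q_1^{[2]}-q_2^{[2]}&=\mu_i\beta+q_l\alpha+(1-q_l)\beta .
\end{aligned}
\end{equation}
This yields the following special cases.
\begin{itemize}
\item If one of the two channels has $p+q\le1$, then the one-step inequalities imply the two-step ones.
\item If $q_1=q_2=q$ and $p_1<p_2$, then $z_1\succeq z_2$ if and only if $p_1+p_2+q\le2$. This is the exact range in which the signed coupling of~\cite{wu} can be replaced by a genuine one.
\item If $p_1=p_2=p$ and $q_1>q_2$, then $z_1\succeq z_2$ if and only if $p+q_1+q_2\le2$.
\item If $p_1+q_1=p_2+q_2$ and $p_1\le p_2$, then $z_1\succeq z_2$, however strong the negative correlation is.
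\end{itemize}

\begin{remark}
In a step-by-step coupling, each chain keeps its own transition law given the joint past. A monotone coupling of this kind stays in the state $(1,0)$ with probability $1-p_1-q_2$. For $z_1=(0.8,0.9)$ and $z_2=(0.9,0.8)$ this number is $-0.6$, and yet $z_1\succeq z_2$. In the other direction, the one-step criterion is stated in \cite[Lemma 2.2]{warfheimer}, following~\cite{ls}, with no assumption on the sign of the correlation. It is applied there to positively correlated chains. Theorem~\ref{thm:order} shows that it does not extend to negatively correlated ones.
\end{remark}

\begin{remark}
The $\bar d$-distance between two stationary binary processes is at least the difference of their loss rates. Equality holds exactly when there is a stationary monotone coupling, and any monotone coupling can be made stationary by averaging over shifts. Hence, in the setting of~\cite{ellis78} and under (A2), equality holds if and only if $z_1\succeq z_2$ or $z_2\succeq z_1$.
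\end{remark}

\section{Mean-Square Stability and the Critical Curve}\label{sec:mss}

\subsection{The Order for Stability}

We need a stability test that includes the boundary case left open in~\cite{marelli} and that shows how the channel enters. For a unit vector $x$, let
\[
S_N(x)\triangleq\{t\in\{1,\ldots,N\}:\ CA^{t-1}x\ne0\}
\]
be the set of times at which $x$ is visible. For $S=\{t_1<\cdots<t_r\}$, the probability of losing every packet in $S$ is
\begin{equation}\label{eq:hole}
H(S)\triangleq\Prob^\infty(\gamma_t=0\ \text{for all }t\in S)=\pi_0\prod_{i=1}^{r-1}\big(1-q^{[t_{i+1}-t_i]}\big),
\end{equation}
and $H(\emptyset)=1$. Put $b_N\triangleq\sup_{\|x\|=1}\|A^Nx\|^2H(S_N(x))$.

\begin{proposition}\label{prop:criterion}
Under (A1) and (A2), for any $P_1\ge0$, the filter is mean-square stable if and only if $\limsup_{N\to\infty}b_N^{1/N}<1$. The set of channels over which a given plant is mean-square stable is open.
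\end{proposition}

The proof is given in Appendix D. As an application, consider the \emph{cyclic plant} of order $j$ and gain $\lambda\ge1$. Here $A$ is $\lambda$ times the $j\times j$ cyclic permutation matrix, $C=[1,0,\ldots,0]$, $Q=I$ and $R=1$. Every $S_N(x)$ contains the trace on $\{1,\ldots,N\}$ of a residue class modulo $j$, with equality for coordinate vectors. Therefore $b_N^{1/N}\to\lambda^2(1-q^{[j]})^{1/j}$, and the cyclic plant is mean-square stable if and only if
\begin{equation}\label{eq:cyclic}
\lambda^{2j}\big(1-q^{[j]}\big)<1 .
\end{equation}
Apart from the case of equality, this also follows from~\cite{rohr,marelli}.

\begin{theorem}\label{thm:stab-order}
Let $z_1,z_2\in(0,1)^2$. Every plant that is mean-square stable over $z_2$ is mean-square stable over $z_1$ if and only if $q_1^{[j]}\ge q_2^{[j]}$ for all $j\in\mathbb N$.
\end{theorem}

\noindent{\it Proof.}
Suppose the inequalities hold. Letting $j\to\infty$ shows that $\pi_0$ is no larger for $z_1$ than for $z_2$. By \eqref{eq:hole}, the same is true of every $H(S)$, and hence of $b_N$. Proposition~\ref{prop:criterion} gives the conclusion. Conversely, suppose $q_1^{[j]}<q_2^{[j]}$. By \eqref{eq:cyclic}, the cyclic plant of order $j$ with $\lambda^{-2j}=1-q_1^{[j]}$ is stable over $z_2$ and unstable over $z_1$. \hfill$\square$

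\subsection{The Critical Curve}

Call $\U\subset(0,1)^2$ an \emph{upper set} if $z_2\in\U$ and $z_1\succeq z_2$ imply $z_1\in\U$. By Theorem~\ref{thm:order}(ii), the sets
\[
\Big\{z:\sup_k\E_z[c_k]<\infty\Big\}\qquad\text{and}\qquad\Big\{z:\limsup_k\E_z[c_k]\le c\Big\}
\]
are upper sets whenever the costs $c_k\ge0$ are non-increasing functions of the arrival sequence. This covers all moments and tail probabilities of $\|P_k\|$. It also covers the minimum mean-square error for nonlinear or non-Gaussian signals that are independent of the channel.

We use the coordinates $s=p+q$ and $d=p-q$. In these coordinates the square is $0<s<2$, $|d|<\ell(s)$, where $\ell(s)\triangleq\min\{s,2-s\}$.

\begin{theorem}\label{thm:curve}
For every upper set $\U$ there is a function $\varphi:(0,2)\to\mathbb R$ with $|\varphi|\le\ell$ such that, within $(0,1)^2$,
\[
\{p-q<\varphi(p+q)\}\ \subset\ \U\ \subset\ \{p-q\le\varphi(p+q)\},
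\]
and
\begin{equation}\label{eq:lipschitz}
|\varphi(s)-\varphi(t)|\le\max\Big\{1,\frac{t}{2-t}\Big\}\,(t-s),\qquad 0<s\le t<2 .
\end{equation}
For every plant there is such a function $\varphi$ for which the filter is mean-square stable if and only if $p-q<\varphi(p+q)$.
\end{theorem}

The proof is given in Appendix E. In words, at each fixed value of the channel memory $\mu$ there is a critical loss rate, and it depends continuously on $\mu$. The curve may run along the boundary of the square. At its interior points the filter is unstable, which answers the question in Remark~5 of~\cite{wu}.

The next theorem, also proved in Appendix E, is a converse. It shows that accuracy regions of Kalman filters approximate every upper set.

\begin{theorem}\label{thm:converse}
Let $K_1,K_2\subset(0,1)^2$ be nonempty compact sets, and let $0<\epsilon<1/2$. There is a plant with $J\le\epsilon$ on $K_1$ and $J\ge1-\epsilon$ on $K_2$ if and only if no pair $z_1\in K_1$, $z_2\in K_2$ satisfies $z_2\succeq z_1$.
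\end{theorem}

\subsection{Critical Failure and Recovery Rates}

We now return to the coordinates $p$ and $q$, in which the critical curve of~\cite{wu} was formulated.

\begin{theorem}\label{thm:rates}
The following statements hold.
\begin{enumerate}
\item[(i).] Let $q\le1/2$. For every plant there is $p_c\in[0,1]$ such that the filter is mean-square stable if and only if $p<p_c$.
\item[(ii).] Let $q>1/2$. There is a third-order plant with $|\lambda_A|^2(1-q)<1$ whose filter is unstable exactly when $p$ lies in an interval $[p_-,p_+]$ with $0<p_-<p_+<1$.
\item[(iii).] Let $p\in(0,1)$. There is a second-order plant whose filter is stable at $q=1-p/2$ and unstable for all $q$ close to $1$.
\item[(iv).] For every $M\in\mathbb N$ there is a plant whose stability region has at least $M$ connected components.
\end{enumerate}
The plants in (ii)--(iv) are observable and have all their eigenvalues outside the unit circle.
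\end{theorem}

The proof is given in Appendix F. The plants in (ii)--(iv) satisfy the assumptions of~\cite{wu}. Statement (ii) contradicts Proposition~2 of that paper, and (ii)--(iv) contradict its Theorem~4.

\section{Numerical Examples}\label{sec:examples}

\subsection{Example I: Faster Recovery Destabilizes}

We take the plant of Example II in~\cite{wu}:
\[
A=\mathrm{diag}(1.2,\,1.2,\,-1.2),\qquad C=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix},\qquad Q=I,\quad R=I .
\]
The vector $CA^{t-1}x$ vanishes at odd $t$ exactly when $x$ is a multiple of $[1,1,-1]'$. It vanishes at even $t$ exactly when $x$ is a multiple of $[1,1,1]'$. By Proposition~\ref{prop:criterion}, the filter is mean-square stable if and only if
\[
1-q^{[2]}=(1-q)^2+pq<1.2^{-4}=\tfrac{625}{1296}\approx0.4823 .
\]
At $q=0.5$ the threshold is $p\approx0.4645$. This agrees to three decimals with the bound $0.465$ computed in~\cite{wu}.

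At $(p,q)=(0.55,0.7)$ the left side is $0.475$, so the filter is stable. At $(0.54,0.9)$ it is $0.496$, so the filter is unstable. The second channel fails less often and recovers faster, but its two-step recovery rate is $0.504$ against $0.525$. In particular, the two-step condition cannot be dropped from Corollary~\ref{cor:worst}. The critical curve of Theorem~\ref{thm:curve} for this plant is $s-\frac{671}{648(2-s)}$, truncated to $[-\ell(s),\ell(s)]$.

\subsection{Example II: Two Critical Failure Rates}

Take the cyclic plant of order $3$ with $\lambda=1.25$, and let $q=0.9$. Then
\[
1-q^{[3]}=0.325-0.9\,(p-0.6)^2,\qquad \lambda^{-6}=0.262144 .
\]
By \eqref{eq:cyclic}, the filter is unstable exactly for $p\in[p_-,p_+]$, where $p_-\approx0.3357$ and $p_+\approx0.8643$. Raising the failure rate from $0.6$ to $0.9$ raises the long-run loss rate from $40\%$ to $50\%$, and it restores stability.

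\section{Conclusions}\label{sec:conclusions}

The one-step and two-step transition probabilities decide whether one Gilbert-Elliott channel dominates another, and hence whether it is better for every Kalman filter. This order yields a locally Lipschitz critical curve for every plant and every monotone criterion. The curve is a graph over the channel memory, but in general not over the failure rate or the recovery rate. Our proof establishes the monotone coupling without giving an explicit sampling rule. Theorem~\ref{thm:two-step} allows hidden states in one of the two channels, and we have not characterized the order when both channels have them.

\vspace{12mm}
\noindent{\Large\bf Appendices. Proofs}

\section*{Appendix A. Auxiliary Lemmas}

\begin{lemma}[\cite{sinopoli,shi}]\label{lem:monotone}
The right side of \eqref{eq:riccati} is non-decreasing in $P_k$ and non-increasing in $\gamma_k$, in the positive semi-definite order. Consequently $P_k$ and $\|P_k\|$ are non-increasing functions of $(\gamma_1,\ldots,\gamma_{k-1})$.
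\end{lemma}

\begin{lemma}[Strassen \cite{strassen}; Theorem II.2.4 in \cite{liggett}]\label{lem:strassen}
Let $X$ and $Y$ be random elements of $\{0,1\}^{\mathbb N}$. Suppose $\E f(X)\ge\E f(Y)$ for every increasing function $f$ of finitely many coordinates. Then $X$ and $Y$ have a coupling in which $X\ge Y$ almost surely.
\end{lemma}

\section*{Appendix B. Proof of Theorem~\ref{thm:two-step}}

Taking $f$ to be the second or the third coordinate shows that (ii) implies (i). Now assume (i). By shifting time, it suffices to prove (ii) for $k=1$, and we may take $N\ge2$.

\medskip\noindent{\it Step 1: The hypothesis.}
Let $r(x)\triangleq\mathbf P(x,1)=q+\mu x$, so that $\mathbf P^2(x,1)=q+\mu r(x)$. Define
\[
\varepsilon_j\triangleq\Prob(\tilde\gamma_{j+1}=1\mid\G_j)-r(\tilde\gamma_j).
\]
Then
\[
\Prob(\tilde\gamma_{j+2}=1\mid\G_j)=\E[r(\tilde\gamma_{j+1})+\varepsilon_{j+1}\mid\G_j]
=\mathbf P^2(\tilde\gamma_j,1)+\mu\varepsilon_j+\E[\varepsilon_{j+1}\mid\G_j].
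\]
Hence \eqref{eq:forecast} says that, for all $j$,
\begin{equation}\label{eq:eps}
\varepsilon_j\ge0,\qquad \E[\varepsilon_{j+1}\mid\G_j]\ge-\mu\varepsilon_j .
\end{equation}

\medskip\noindent{\it Step 2: Telescoping.}
We replace one transition at a time, as in Lindeberg's method. For a word $\sigma\in\{0,1\}^j$ with $1\le j\le N$, let $F_j(\sigma)$ be the expectation of $f$ when the first $j$ coordinates equal $\sigma$ and the remaining ones are generated by $\mathbf P$ from the last letter $\sigma_j$. Thus $F_N=f$ and $F_1=F$. For $j\le N-1$, define the influence
\[
D_j(\sigma)\triangleq F_{j+1}(\sigma1)-F_{j+1}(\sigma0),
\]
where juxtaposition denotes concatenation. Then $F_j(\sigma)=F_{j+1}(\sigma0)+r(\sigma_j)D_j(\sigma)$.

Write $\tilde D_j=D_j(\tilde\gamma_1\cdots\tilde\gamma_j)$, which is $\G_j$-measurable. We have
\[
\E\big[F_{j+1}(\tilde\gamma_1\cdots\tilde\gamma_{j+1})\mid\G_j\big]-F_j(\tilde\gamma_1\cdots\tilde\gamma_j)=\varepsilon_j\tilde D_j .
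\]
Summing over $j$ gives
\begin{equation}\label{eq:telescope}
\E\big[f(\tilde\gamma_1,\ldots,\tilde\gamma_N)\mid\G_1\big]-F(\tilde\gamma_1)=\sum_{j=1}^{N-1}\E\big[\varepsilon_j\tilde D_j\mid\G_1\big].
\end{equation}

\medskip\noindent{\it Step 3: Consecutive influences.}
Since $f$ is increasing, $D_{N-1}\ge0$. We claim that, for $j\le N-2$ and $\sigma\in\{0,1\}^j$,
\begin{equation}\label{eq:key}
D_j(\sigma)\ \ge\ \mu\,D_{j+1}(\sigma x)\qquad\text{for both }x=0\text{ and }x=1 .
\end{equation}
For $x,y\in\{0,1\}$ put $G_{xy}=F_{j+2}(\sigma xy)$. The continuations of $\sigma1y$ and $\sigma0y$ have the same law, and $f$ is increasing. Hence $\Delta_y\triangleq G_{1y}-G_{0y}\ge0$. Moreover,
\[
D_j(\sigma)=r(1)G_{11}+(1-r(1))G_{10}-r(0)G_{01}-(1-r(0))G_{00},
\]
and $D_{j+1}(\sigma x)=G_{x1}-G_{x0}$. Using $\mu=r(1)-r(0)$, we obtain
\begin{align*}
D_j(\sigma)-\mu D_{j+1}(\sigma0)&=r(1)\Delta_1+(1-r(1))\Delta_0\ge0,\\
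D_j(\sigma)-\mu D_{j+1}(\sigma1)&=r(0)\Delta_1+(1-r(0))\Delta_0\ge0 .
\end{align*}
This proves \eqref{eq:key}.

\medskip\noindent{\it Step 4: Compensation.}
If $\mu\ge0$, then backward induction in \eqref{eq:key} gives $D_j\ge0$ for all $j$. The right side of \eqref{eq:telescope} is then nonnegative.

Let $\mu<0$ and $j\le N-2$. Because \eqref{eq:key} holds for both values of $x$, we have $\tilde D_j^-\le|\mu|\tilde D_{j+1}^+$ on every sample path. Multiply the second inequality in \eqref{eq:eps} by the $\G_j$-measurable variable $\tilde D_j^-\ge0$, and then use $\varepsilon_{j+1}\ge0$. This gives
\[
|\mu|\,\E\big[\varepsilon_j\tilde D_j^-\mid\G_1\big]\le\E\big[\varepsilon_{j+1}\tilde D_j^-\mid\G_1\big]\le|\mu|\,\E\big[\varepsilon_{j+1}\tilde D_{j+1}^+\mid\G_1\big].
\]
Divide by $|\mu|$ and sum over $j\le N-2$. Since $\tilde D_{N-1}^-=0$, we get
\[
\sum_{j=1}^{N-1}\E\big[\varepsilon_j\tilde D_j^-\mid\G_1\big]\le\sum_{j=1}^{N-1}\E\big[\varepsilon_j\tilde D_j^+\mid\G_1\big].
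\]
The right side of \eqref{eq:telescope} is again nonnegative, which completes the proof.

\section*{Appendix C. Proof of Proposition~\ref{prop:realize}}

The construction is a Gaussian version of the secret sharing scheme of Ito, Saito and Nishizeki~\cite{isn}. Identify a binary word with the set of positions of its ones. Let $T_1,\ldots,T_M\subset\{1,\ldots,N\}$ be the minimal members of $B$. They are nonempty.

For $t\in\mathbb Z$, let $\zeta_t$ be independent standard Gaussian vectors. The first coordinate of $\zeta_t$ is called $\xi_t$, and the others are called $\rho_{t,i,j}$, for $1\le i\le M$ and $j\in T_i$. Let $\bar\rho_{t,i}$ be the average of $\rho_{t,i,j}$ over $j\in T_i$. For $\delta>0$, define the shares
\[
\eta_{t,i,j}\triangleq\frac{\xi_t}{|T_i|}+\frac1\delta\big(\rho_{t,i,j}-\bar\rho_{t,i}\big),
\qquad\text{so that}\qquad\sum_{j\in T_i}\eta_{t,i,j}=\xi_t .
\]
With $\Lambda=\mathrm{diag}(1,\delta,\ldots,\delta)$, define the state and the output by
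\[
x_k=\big(\delta\zeta_{k-1},\ldots,\delta\zeta_{k-N},\Lambda\zeta_{k-N-1}\big),\qquad
y_k=\big(\eta_{k-j,i,j}\big)_{1\le i\le M,\ j\in T_i}+v_k,
\]
and take $R=\delta^2I$. This is a delay line driven by $w_k=(\delta\zeta_k,0,\ldots,0)$. Its matrix $A$ is nilpotent, (A1) holds, and its dimension $n$ does not depend on $\delta$.

Fix an arrival sequence and $k\ge N+1$, and put $t=k-N-1$. The share $\eta_{t,i,j}$ travels in packet $t+j$. Let $V\le1$ be the variance of $\xi_t$ given the data up to time $k-1$. By independence, only the received shares with first index $t$ affect $V$. The variable $\xi_t$ is a coordinate of $x_k$, and every other coordinate has variance $\delta^2$. Therefore
\[
V\le\|P_k\|\le\mathrm{tr}\,P_k\le V+n\delta^2 .
\]

If $(\gamma_{t+1},\ldots,\gamma_{t+N})\in B$, then all shares belonging to some $T_i$ are received. Adding them gives $V\le N\delta^2$.

Otherwise, the received positions in each $T_i$ form a proper subset $U_i$. The variables $\rho_{t,i,j}-\bar\rho_{t,i}$, $j\in U_i$, have covariance matrix
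\[
I-\frac{\mathbf 1\mathbf 1'}{|T_i|}\ \ge\ \Big(1-\frac{|U_i|}{|T_i|}\Big)I\ \ge\ \frac1N I ,
\]
where $\mathbf 1$ is the all-ones vector. They are independent of $\xi_t$, and independent for different $i$. The received vector is thus $c\,\xi_t$ plus independent noise of covariance at least $(N\delta^2)^{-1}I$, where $\|c\|^2=\sum_i|U_i|/|T_i|^2\le M$. Hence $V\ge(1+MN\delta^2)^{-1}$.

Taking $\delta$ small proves the first assertion. The second follows because the law of $(\gamma_{k-N},\ldots,\gamma_{k-1})$ converges to the stationary one.

\section*{Appendix D. Proof of Proposition~\ref{prop:criterion}}

Let $\Pi_{k,N}$ be the orthogonal projector onto
\[
V_{k,N}\triangleq\{x:\ \gamma_{k+i}CA^ix=0\ \text{for }0\le i<N\}.
\]
Put
\[
a_N\triangleq\E^\infty\|A^N\Pi_{1,N}\|^2,\qquad
\kappa\triangleq\max_{x,y\in\{0,1\}}\max\Big\{\frac{\mathbf P(x,y)}{\pi_y},\frac{\pi_y}{\mathbf P(x,y)}\Big\}.
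\]
For $k\ge2$, the law of $(\gamma_k,\gamma_{k+1},\ldots)$ given the past lies between $\kappa^{-1}$ and $\kappa$ times the stationary law. Hence, for any initial distribution,
\begin{equation}\label{eq:kappa}
\kappa^{-1}a_N\le\E\big[\|A^N\Pi_{k,N}\|^2\mid\gamma_1,\ldots,\gamma_{k-1}\big]\le\kappa a_N .
\end{equation}
We show that both mean-square stability and $\limsup_Nb_N^{1/N}<1$ are equivalent to
\begin{equation}\label{eq:finite}
\kappa a_N<1\quad\text{for some }N\in\mathbb N .
\end{equation}
Each $\kappa a_N$ is continuous in $(p,q)$, so this also proves that the stability region is open.

\medskip\noindent{\it Step 1: Condition \eqref{eq:finite} implies stability.}
Fix the arrivals. Let $Y$ stack the vectors $\gamma_{k+i}y_{k+i}$, and let $O$ stack the matrices $\gamma_{k+i}CA^i$, for $0\le i<N$. Let $\hat x_k$ be the Kalman prediction of $x_k$. Estimate $x_{k+N}$ by
\[
A^N\hat x_k+A^NO^\dagger(Y-O\hat x_k).
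\]
Since $I-O^\dagger O=\Pi_{k,N}$, the error is $A^N\Pi_{k,N}(x_k-\hat x_k)$ plus a linear function of the noises $w_t,v_t$ with $k\le t<k+N$. These noises are independent of $x_k-\hat x_k$. There are finitely many arrival patterns in the window, and the Kalman filter is optimal. Hence, for a constant $c$,
\[
\|P_{k+N}\|\le\|A^N\Pi_{k,N}\|^2\|P_k\|+c .
\]
By \eqref{eq:kappa}, $\E\|P_{k+N}\|\le\kappa a_N\E\|P_k\|+c$ for $k\ge2$. Thus $\E\|P_k\|$ is bounded.

\medskip\noindent{\it Step 2: Stability implies \eqref{eq:finite}.}
By (A1), $W\triangleq\sum_{i=0}^{n-1}A^iQ(A^i)'\ge\theta I$ for some $\theta>0$. Fix the arrivals and let $k=Ln+1$ with $L\ge3$. For $2\le j\le L-1$, let block $j$ consist of the times $(j-1)n+1,\ldots,jn$. Call the block \emph{lost} if none of its packets arrives. Write $\Pi^{(j)}=\Pi_{jn+1,(L-j)n}$.

The process noise of a lost block enters $x_k$ and the received data only through the vector $\sum_{t\in\text{block }j}A^{jn-t}w_t$, which is added to $x_{jn+1}$ and has covariance $W$. Without changing the joint law of $x_k$ and the data, we may write this vector as a sum of two independent Gaussian vectors with covariances $\theta\Pi^{(j)}$ and $W-\theta\Pi^{(j)}$. The first summand lies in $V_{jn+1,(L-j)n}$, so it appears in no packet received before time $k$. These first summands are independent of each other and of all the remaining variables. Therefore
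\[
P_k\ge\theta\sum_{j=2}^{L-1}1_{\{\text{block }j\text{ is lost}\}}\,A^{(L-j)n}\,\Pi^{(j)}\big(A^{(L-j)n}\big)' .
\]
Each block is lost with probability at least $c_0\triangleq\min\{p,1-q\}^n$. Taking traces and using \eqref{eq:kappa}, we get
\[
n\,\E\|P_{Ln+1}\|\ge\frac{\theta c_0}{\kappa}\sum_{i=1}^{L-2}a_{in}.
\]
If the filter is stable, then $\sum_ia_{in}<\infty$, and \eqref{eq:finite} follows.

\medskip\noindent{\it Step 3: From $a_N$ to $b_N$.}
If $x\in V_{1,N+M}$, then $x\in V_{1,N}$ and $A^Nx\in V_{N+1,M}$. Hence
\[
\|A^{N+M}\Pi_{1,N+M}\|\le\|A^M\Pi_{N+1,M}\|\,\|A^N\Pi_{1,N}\| .
\]
By \eqref{eq:kappa}, the sequence $\kappa a_N$ is submultiplicative. So \eqref{eq:finite} holds if and only if $\limsup_Na_N^{1/N}<1$. It remains to show that
\[
b_N\le a_N\le(N+1)^nb_N .
\]
For a unit vector $x$ we have $\Prob^\infty(x\in V_{1,N})=H(S_N(x))$, and this gives the left inequality. For the right one, note that $V_{1,N}$ is an intersection of at most $n$ of the subspaces $\ker CA^i$, $0\le i<N$. It therefore takes at most $(N+1)^n$ values. For each value $V\ne\{0\}$, choose a unit vector $x\in V$ that maximizes $\|A^Nx\|$. The event $V_{1,N}=V$ then contributes at most $\|A^Nx\|^2H(S_N(x))\le b_N$ to $a_N$. This completes the proof.

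\section*{Appendix E. Proofs of Theorems~\ref{thm:curve} and~\ref{thm:converse}}

We begin by showing that the order contains a cone around the lines of constant $p+q$.

\begin{lemma}\label{lem:cone}
Let $z_1,z_2\in(0,1)^2$ have coordinates $(s_1,d_1)$ and $(s_2,d_2)$. Put $\nu=\max\{0,s_1-1,s_2-1\}$ and $L=(1+\nu)/(1-\nu)$. If $d_2-d_1\ge L|s_2-s_1|$, then $z_1\succeq z_2$.
\end{lemma}

\noindent{\it Proof.}
With $\alpha$ and $\beta$ as in \eqref{eq:expand}, we have $\alpha+\beta=d_2-d_1$ and $\alpha-\beta=s_2-s_1$. The hypothesis reads $(1-\nu)(\alpha+\beta)\ge(1+\nu)|\alpha-\beta|$. It gives $\alpha,\beta\ge0$ and $\min\{\alpha,\beta\}\ge\nu\max\{\alpha,\beta\}$. Since $\mu_i\ge-\nu$, both right sides of \eqref{eq:expand} are at least $\min\{\alpha,\beta\}-\nu\max\{\alpha,\beta\}\ge0$. \hfill$\square$

\medskip\noindent{\it Proof of Theorem~\ref{thm:curve}.}
We work in the coordinates $(s,d)$ and define
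\[
\varphi(s)\triangleq\sup\big(\{d:(s,d)\in\U\}\cup\{-\ell(s)\}\big).
\]
The two inclusions follow from this definition and Lemma~\ref{lem:cone} with $s_1=s_2$.

Let $s_1,s_2\in(0,2)$, and let $L\ge1$ be as in Lemma~\ref{lem:cone}. This is the constant in \eqref{eq:lipschitz} with $t=\max\{s_1,s_2\}$. By symmetry, it suffices to show that
\[
\varphi(s_1)\ge\varphi(s_2)-L|s_2-s_1|.
\]
We may assume that the right side exceeds $-\ell(s_1)$. As $\ell$ is $1$-Lipschitz, we then have $\varphi(s_2)>-\ell(s_2)$. So there are points $(s_2,d_2)\in\U$ with $d_2$ arbitrarily close to $\varphi(s_2)$. Put $d_1=d_2-L|s_2-s_1|$. If $d_2$ is close enough to $\varphi(s_2)$, then
\[
-\ell(s_1)<d_1<\ell(s_2)-|s_2-s_1|\le\ell(s_1).
\]
Thus $(s_1,d_1)$ lies in the square, and by Lemma~\ref{lem:cone} it lies in $\U$. Hence $\varphi(s_1)\ge d_1$. Letting $d_2\to\varphi(s_2)$ proves \eqref{eq:lipschitz}.

The stability region of a plant is an upper set by Theorem~\ref{thm:order}, and it is open by Proposition~\ref{prop:criterion}. By the definition of $\varphi$, it therefore contains no point with $d=\varphi(s)$. \hfill$\square$

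\medskip\noindent{\it Proof of Theorem~\ref{thm:converse}.}
Necessity follows from Theorem~\ref{thm:order}. For sufficiency, take $z_1\in K_1$ and $z_2\in K_2$. Since $z_2\not\succeq z_1$, Theorem~\ref{thm:order} provides an increasing local event $B$ and numbers $c$ and $\delta>0$ with
\[
\Prob^\infty_{z_1}(B)>c+\delta,\qquad\Prob^\infty_{z_2}(B)<c-\delta .
\]
By continuity, these inequalities persist on neighborhoods of $z_1$ and $z_2$, on which we may assume that $|\mu|$ is bounded away from $1$.

Let $B_L$ be the event that at least $cL$ of the first $L$ time shifts of $B$ occur. It is increasing and local. The covariances between shifts of $B$ decay geometrically at rate $|\mu|$. By Chebyshev's inequality, as $L\to\infty$, $\Prob_z^\infty(B_L)$ tends to $1$ uniformly near $z_1$ and to $0$ uniformly near $z_2$.

Keep $z_1$ fixed, cover $K_2$ by finitely many of the neighborhoods just obtained, and intersect the corresponding events. The probability of the intersection tends to $1$ uniformly near $z_1$ and to $0$ uniformly on $K_2$. Next cover $K_1$ by finitely many such neighborhoods, and take the union of the corresponding intersections. For large $L$ this is an increasing local event whose probability is at least $1-\epsilon/2$ on $K_1$ and at most $\epsilon/2$ on $K_2$. Proposition~\ref{prop:realize}, with accuracy $\epsilon/2$, gives the required plant. \hfill$\square$

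\section*{Appendix F. Proof of Theorem~\ref{thm:rates}}

\noindent (i). If $q\le1/2$, then $\mu>-1/2$ for all $p\in(0,1)$. By \eqref{eq:jstep},
\[
\frac{\partial q^{[j]}}{\partial p}=-q\sum_{i=1}^{j-1}i\mu^{i-1}.
\]
The sum is nonnegative. This is clear for $\mu\ge0$. For $-1/2<\mu<0$, its terms alternate in sign, start with a positive term, and decrease in modulus. By Theorem~\ref{thm:stab-order}, lowering $p$ therefore preserves stability. The set of stable $p$ is also open, so it has the form $(0,p_c)$.

\medskip\noindent (ii). Put $p_*=3/2-q$, which lies in $(1/2,1)$. From \eqref{eq:jstep},
\[
1-q^{[3]}=1-\tfrac34q-q(p-p_*)^2 .
\]
Choose $0<\delta<q-1/2$, so that $p_\pm\triangleq p_*\pm\delta$ lie in $(0,1)$. Take the cyclic plant of order $3$ with $\lambda^{-6}$ equal to the value of $1-q^{[3]}$ at $p=p_+$. This value is $\mathbf P^3(0,0)$, which lies strictly between $(1-q)^3$ and $1$. Hence $\lambda>1$ and $\lambda^2(1-q)<1$. By \eqref{eq:cyclic}, the filter is unstable exactly for $p\in[p_-,p_+]$.

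\medskip\noindent (iii). From \eqref{eq:jstep},
\[
1-q^{[2]}=p-\tfrac14p^2+\big(q-1+\tfrac12p\big)^2 .
\]
Take the cyclic plant of order $2$ with $\lambda^{-4}=p-p^2/8$. By \eqref{eq:cyclic}, it is stable if and only if $(q-1+p/2)^2<p^2/8$. This holds at $q=1-p/2$ and fails for $q$ near $1$.

\medskip\noindent (iv). For $\nu\in(0,1)$, let $\Sigma_\nu$ be the segment $p+q=1+\nu$ of the square. It is parametrized by $q\in(\nu,1)$. For odd $j\ge3$, we have on $\Sigma_\nu$
\[
1-q^{[j]}=1-q\,\frac{1+\nu^j}{1+\nu}\ >\ \psi_j(\nu)\triangleq\frac{\nu-\nu^j}{1+\nu},
\]
and the left side tends to $\psi_j(\nu)$ as $q\to1$.

The function $\psi_j$ is rational, is positive on $(0,1)$ and vanishes at both endpoints. Its set of maximizers $E_j\subset(0,1)$ is therefore finite and nonempty. Moreover $\psi_j(\nu)<\nu/(1+\nu)$, and $\psi_j(\nu)\to\nu/(1+\nu)$ as $j\to\infty$. It follows that $\max\psi_j\to1/2$ and $\min E_j\to1$. We can thus choose $M$ odd orders $j\ge3$ whose sets $E_j$ are pairwise disjoint. Let $E$ be the union of these sets.

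For each chosen $j$, take the cyclic plant of order $j$ with $\lambda_j^{-2j}=\max\psi_j$, so that $\lambda_j>1$. Form the direct sum of these plants. With a block-diagonal $P_1$ the filter decouples, so the sum is stable if and only if every summand is. By Proposition~\ref{prop:criterion}, the choice of $P_1$ does not matter.

If $\nu\in E_j$ for a chosen $j$, then by \eqref{eq:cyclic} the summand of order $j$ is unstable on all of $\Sigma_\nu$. If $\nu\notin E$, then $\psi_j(\nu)<\lambda_j^{-2j}$ for every chosen $j$, so all summands are stable at the points of $\Sigma_\nu$ with $q$ near $1$. Hence, on the stability region, the continuous function $p+q-1$ takes every value in $(0,1)\setminus E$ and no value in $E$. The region therefore has at least $|E|+1>M$ components.

\begin{thebibliography}{99}

\bibitem{sinopoli}
B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and S.~S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Transactions on Automatic Control}, vol.~49, no.~9, pp.~1453--1464, 2004.

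\bibitem{gilbert}
E.~N. Gilbert, ``Capacity of a burst-noise channel,'' \emph{Bell System Technical Journal}, vol.~39, no.~5, pp.~1253--1265, 1960.

\bibitem{elliott}
E.~O. Elliott, ``Estimates of error rates for codes on burst-noise channels,'' \emph{Bell System Technical Journal}, vol.~42, no.~5, pp.~1977--1997, 1963.

\bibitem{huang}
M.~Huang and S.~Dey, ``Stability of Kalman filtering with Markovian packet losses,'' \emph{Automatica}, vol.~43, pp.~598--607, 2007.

\bibitem{you}
K.~You, M.~Fu, and L.~Xie, ``Mean square stability for Kalman filtering with Markovian packet losses,'' \emph{Automatica}, vol.~47, no.~12, pp.~2647--2657, 2011.

\bibitem{mo}
Y.~Mo and B.~Sinopoli, ``Kalman filtering with intermittent observations: Tail distribution and critical value,'' \emph{IEEE Transactions on Automatic Control}, vol.~57, no.~3, pp.~677--689, 2012.

\bibitem{park}
S.~Y. Park and A.~Sahai, ``Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling,'' arXiv:1308.6107, 2013.

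\bibitem{rohr}
E.~R. Rohr, D.~Marelli, and M.~Fu, ``Kalman filtering with intermittent observations: On the boundedness of the expected error covariance,'' \emph{IEEE Transactions on Automatic Control}, vol.~59, no.~10, pp.~2724--2738, 2014.

\bibitem{marelli}
D.~Marelli, T.~Sui, E.~Rohr, and M.~Fu, ``Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations,'' arXiv:1806.08098, 2018.

\bibitem{wu}
J.~Wu, G.~Shi, B.~D.~O. Anderson, and K.~H. Johansson, ``Kalman filtering over Gilbert-Elliott channels: Stability conditions and the critical curve,'' arXiv:1411.1217, 2014. All statements attributed to this work refer to the arXiv version.

\bibitem{kko}
T.~Kamae, U.~Krengel, and G.~L. O'Brien, ``Stochastic inequalities on partially ordered spaces,'' \emph{Annals of Probability}, vol.~5, pp.~899--912, 1977.

\bibitem{ls}
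T.~M. Liggett and J.~E. Steif, ``Stochastic domination: The contact process, Ising models and FKG measures,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, vol.~42, pp.~223--243, 2006.

\bibitem{warfheimer}
M.~Warfheimer, ``Stochastic domination for the Ising and fuzzy Potts models,'' arXiv:1003.3722, 2010.

\bibitem{broman}
E.~I. Broman, ``Stochastic domination for a hidden Markov chain with applications to the contact process in a randomly evolving environment,'' \emph{Annals of Probability}, vol.~35, 2007.

\bibitem{ellis76}
M.~H. Ellis, ``The $\bar d$-distance between two Markov processes cannot always be attained by a Markov joining,'' \emph{Israel Journal of Mathematics}, vol.~24, pp.~269--273, 1976.

\bibitem{ellis78}
M.~H. Ellis, ``Distances between two-state Markov processes attainable by Markov joinings,'' \emph{Transactions of the American Mathematical Society}, vol.~241, pp.~129--153, 1978.

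\bibitem{ellis80}
M.~H. Ellis, ``On Kamae's conjecture concerning the $\bar d$-distance between two-state Markov processes,'' \emph{Annals of Probability}, vol.~8, 1980.

\bibitem{bertoin}
J.~Bertoin, ``Regenerative embedding of Markov sets,'' \emph{Probability Theory and Related Fields}, vol.~108, pp.~559--571, 1997.

\bibitem{shi}
L.~Shi, M.~Epstein, and R.~M. Murray, ``Kalman filtering over a packet-dropping network: A probabilistic perspective,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, pp.~594--604, 2010.

\bibitem{strassen}
V.~Strassen, ``The existence of probability measures with given marginals,'' \emph{Annals of Mathematical Statistics}, vol.~36, pp.~423--439, 1965.

\bibitem{liggett}
T.~M. Liggett, \emph{Interacting Particle Systems}. Springer, 1985.

\bibitem{isn}
M.~Ito, A.~Saito, and T.~Nishizeki, ``Secret sharing scheme realizing general access structure,'' in \emph{Proceedings of IEEE Globecom}, 1987, pp.~99--102.

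\end{thebibliography}

\end{document}
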